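# Certifying Stationarity of a Neighborhood VAR: The value of neighborhood information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The neighborhood vector autoregression (NVAR) uses a distance matrix to restrict which of $p$ time series interact, and its theory assumes stationarity. We ask how long a record is needed to verify this assumption, and whether the distance matrix helps. Suppose that shocks are halved after $J$ steps and are never amplified by more than a factor $K$. For known neighborhoods of size $\tau$, we construct a polynomial-time test with finite-sample level against all unit and explosive roots. It certifies stationarity from $n\gtrsim\tau J\log^2(npK)$ observations, while a single series already requires $n\gtrsim J$. Without the distance matrix, order $J^2K^2$ observations are necessary and sufficient up to logarithms, even for neighborhoods of five series and $p$ polynomial in $JK$. Neighborhood information therefore gives an at least quadratic, and sometimes exponential, saving.

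## 1 Introduction

Large vector autoregressions are used for stream gauges, sensor networks and regional economies, where each series is driven by a few nearby ones. Guo et al. (2016) expressed this locality through a banded coefficient matrix. Hu et al. (2022) replaced the band by the neighborhoods of a general distance matrix and called the result NVAR. Both papers assume stationarity and obtain the spectral-norm rate $(\log p/n)^{1/2}$. For bounded neighborhoods, sparse estimators that ignore the distances have comparable rates (e.g. Basu and Michailidis, 2015; Han et al., 2015). Judged by estimation rates, neighborhood information is worth at most a logarithm.

This article asks what the same information is worth for *verifying* stationarity. A unit root can be produced by a feedback loop through many sensors, with each link too weak to be detected. It is therefore unclear whether local regressions can rule it out.

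For one series, the test of Dickey and Fuller (1979) separates the root $1$ from the root $1-1/J$ with order $J$ observations. High-dimensional cointegration tests (e.g. Bykhovskaya and Gorin, 2022) concern a different null hypothesis and take $n$ larger than $p$. Xu et al. (2021) bound the spectral radius by perturbing a least squares estimate, and Costa et al. (2026) study limits on inferring stability in large continuous-time linear systems. The least squares bounds that allow unit roots require $n\gtrsim p$ in Simchowitz et al. (2018). In Zheng and Cheng (2021) they require $n$ to exceed the number of free coefficients, which here is about $p\tau$. For $p\gg n$, one can check that a spectral-norm confidence ball contains only stable matrices. As Section 4 shows, this can require about $J^2K^2$ observations.

We show that the one-series rate is attainable, up to logarithms, for every distance matrix with bounded neighborhoods. We also show that, without the distance matrix, no test improves on $J^2K^2$ by more than logarithms. We are not aware of an earlier version of either result.

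Section 2 constructs the test and Section 3 states the theorems. Section 4 describes the stream network behind the lower bound, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 The Proposed Test

We observe $\mathbf y(0),\dots,\mathbf y(n)\in\mathbb R^p$ from the NVAR(1) model
$$
\mathbf y(t)=A\mathbf y(t-1)+\mathbf e(t),\qquad A(i,j)=0\ \text{ for } j\notin\mathcal N_i=\{j:d(i,j)\le d_0\},
$$
where $\mathbf D=(d(i,j))$ is a distance matrix. Any upper bound on the true radius can serve as $d_0$. Let $\mathbf x_i(t)$ and $\boldsymbol\beta_i$ be the restrictions to $\mathcal N_i$ of $\mathbf y(t)$ and of row $i$ of $A$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\rho(\cdot)$ for the spectral radius.

### 2.1 Formulation of the Hypotheses

Stationarity is the claim to be established, so the null hypothesis is
$$
H_0:\ \rho(A)\ge1,\quad \mathbf y(0)\text{ arbitrary}.
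$$
It includes roots of any frequency and multiplicity, as well as explosive roots. Rejecting $H_0$ is called *certifying*. For an integer $J\ge1$ and a real $K\ge1$, the alternative is
$$
H_1(J,K):\ \|A^J\|\le\tfrac12,\qquad \sup_{s\ge0}\|A^s\|\le K.
$$
Under $H_1$, $\mathbf y(0)$ is centered Gaussian with covariance at most the stationary covariance. This covers both a zero start and a stationary start. Every stable matrix satisfies these inequalities for some $J$ and $K$. The half-life $J$ plays the role of $j_0$ in Condition 1 of Hu et al. (2022), but it may grow with $n$.

### 2.2 Estimation of a Matrix Power

We form $k$ rough estimates of $A$ from interleaved subsamples and multiply them. Their errors act on the product like additional innovations. If these are smaller than the true innovations, they neither destabilize a stable system nor hide a unit root.

Fix $\omega\ge\max(n,p,3)$ and a bound $\tau\le p$ on the neighborhood sizes. With constants $C_1,C_2$ specified in Section 3, set
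$$
\lambda=C_1\tau,\qquad N=\lceil C_2\tau\log\omega\rceil,\qquad k=\lfloor n/(2N+1)\rfloor .
$$
If $k=0$, the test does not certify.

> **Algorithm: NVAR stationarity test**
>
> **Input:** $\mathbf y(0),\dots,\mathbf y(n)$ and the neighborhoods $\mathcal N_i$.
>
> 1. For each $i$, compute $G_i=I+N^{-1}\sum_{l=1}^N\mathbf x_i(lk)\mathbf x_i(lk)^T$.
> 2. For each $i$ and each $j=1,\dots,k$, put $t_l=(N+l)k+j-1$ and $R_0=I$. For $l=1,\dots,N$, with $\mathbf x=\mathbf x_i(t_l)$, compute
> $$\mathbf w_l=\frac{R_{l-1}G_i^{-1}\mathbf x}{\lambda+\mathbf x^TG_i^{-1}\mathbf x},\qquad R_l=R_{l-1}-\mathbf w_l\mathbf x^T .$$
> Let row $i$ of $\hat A^{(j)}$ equal $\sum_l\mathbf w_l\,y_i(t_l+1)$ on $\mathcal N_i$ and zero elsewhere. Record $R^{(i,j)}=R_N$.
> 3. Form $\hat\Pi=\hat A^{(k)}\cdots\hat A^{(1)}$.
>
> **Output:** certify if and only if
> $$\max_t\|\mathbf y(t)\|\le\omega^3,\qquad \max_{i,j}\|R^{(i,j)}\|_F\le\omega^{-24},\qquad \|\hat\Pi\|_F\le\omega^{-5}.$$

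The algorithm takes $O(np\tau^2+kp^2\tau)$ arithmetic operations.

The recursion in Step 2 is the decorrelation scheme of Deshpande et al. (2018), with a preconditioner in the spirit of Khamaru et al. (2021). Products of separate estimates were used for spectral moments by Kong and Valiant (2017). Powers of a transition matrix were used for spectral gaps by Hsu et al. (2019). Here the factors come from one possibly nonstationary trajectory, so they are dependent, and none of them need be close to $A$.

## 3 Theoretical Properties of the Test

We work under two conditions.

* *Condition* 1. The $\mathbf e(t)$ are independent $N(0,\Sigma_e)$ vectors, independent of $\mathbf y(0)$, and $I\preceq\Sigma_e\preceq\kappa I$ for a known $\kappa>1$.
* *Condition* 2. $|\mathcal N_i|\le\tau$ for every $i$.

We assume nothing else about the geometry, and no lower bound on the nonzero coefficients. Fix $\alpha\in(0,1/3)$. The positive constants $c,C$ depend only on $(\kappa,\alpha)$. We take $C_1=330\kappa/\alpha$, and $C_2$ sufficiently large in terms of $(\kappa,\alpha)$.

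**Theorem 1.** *Under Conditions 1–2 and $H_0$, the algorithm certifies with probability at most $\alpha$.*

**Theorem 2.** *Under Conditions 1–2 and $H_1(J,K)$ with $K\le\omega$, the algorithm certifies with probability at least $1-\alpha$ whenever*
$$
n\ge C\,\tau J\log^2\omega .
$$

The algorithm does not use $J$, and both $p$ and $K$ enter only through $\log\omega$. The linear dependence on $J$ is unavoidable, by the classical scalar argument.

**Theorem 3.** *For every distance matrix, every test of level $\alpha$ has power at most $\alpha+\{n/(4J)\}^{1/2}$ at some point of $H_1(J,K)$.*

Now suppose that the neighborhoods exist but are not given. Call a test *blind* if it does not use $\mathbf D$ and has level $\alpha$ for every $\mathbf D$ and $d_0$ satisfying Condition 2. Put $\ell=\log(JK)$.

**Theorem 4.** *Assume Conditions 1–2.*

*(i) Let $\tau\ge5$, $K\ge3$, $J\ge C\ell$ and $p\ge(JK)^{130}$. If $n\le cJ^2K^2/\ell^5$, then every blind test has power at most $2\alpha$ at some point of $H_1(J,K)$.*

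*(ii) If $n\ge C\tau^2J^2K^2\log(np)$, then some blind test has power at least $1-\alpha$ throughout $H_1(J,K)$.*

Part (ii) is a routine confidence-set argument, included to show that part (i) is sharp. Take $\tau\ge5$ fixed and $p$ polynomial in $JK$, within the range of part (i). The smallest sample size that gives level $\alpha$ and power $1-\alpha$ is then bounded as follows.

| Distance matrix | Necessary | Sufficient |
|---|---|---|
| known | $cJ$ | $CJ\ell^2$ |
| unknown | $cJ^2K^2/\ell^5$ | $CJ^2K^2\ell$ |

For $K=3$ the comparison is $J$ against $J^2$, up to logarithms. For $J\asymp\log K$, order $\log^3K$ observations suffice with the distance matrix, while order $K^2/\log^3K$ are necessary without it.

## 4 Case Study of a Stream Network

Theorem 4(i) is proved on an idealized river system. Under its assumptions, put $m=JK$ and $M=\lceil m^{18}\rceil$, and choose $L=2^h$ with $m^{111}\le L<2m^{111}$.

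**Basins.** There are $M$ disjoint basins, each built around a node called the *reservoir*. A binary tree of depth $h$ is directed toward the reservoir, and its $L$ leaves are the *inlets*. A binary tree of depth $h+1$ is directed away from the reservoir, and its $2L$ leaves are the *outlets*. Write $b(i)$ for the basin of node $i$. There are at most $6ML\le m^{130}$ nodes, and any remaining series are independent white noise.

**The stationary system.** Let $A_0(i,j)$ be the weight of the edge $j\to i$. Each reservoir has a loop of weight $1-\epsilon$, where $\epsilon=2\log(2K)/J$. Each tree edge has weight $2^{-1/2}$. This weight is multiplied by $(K/3)^{1/h}$ if the edge is in the incoming tree, and also by $(h+1)^{-1/2}$ if it touches the reservoir. The path from an inlet to the reservoir then has weight $gL^{-1/2}$, and the path from the reservoir to an outlet has weight $\gamma L^{-1/2}$, where
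$$
g=\frac{K}{3\sqrt{h+1}},\qquad \gamma=\frac1{\sqrt{2(h+1)}} .
$$

**Return flows.** Let $f$ be an injection from the $ML$ inlets into the $2ML$ outlets, and let $\mathbf s\in\{\pm1\}^M$. Define $A_{\mathbf s,f}$ by adding to $A_0$, for every inlet $i$, an edge $f(i)\to i$ of weight $\delta s_{b(i)}s_{b(f(i))}$, where
$$
\delta=\epsilon/(g\gamma)\le C\ell^2/(JK).
$$

Put distinct nodes at distance $1$ if an edge of $A_{\mathbf s,f}$ joins them, and at distance $2$ otherwise. Then both matrices are NVAR matrices with $d_0=1$ and $\tau=5$. All their entries lie in $[-1,1]$.

**Proposition 1.** *We have $\|A_0^J\|\le1/2$ and $\sup_t\|A_0^t\|\le K$. Every $A_{\mathbf s,f}$ has the eigenvalue $1$.*

Since $\|A_{\mathbf s,f}-A_0\|=\delta$, a spectral-norm ball of radius $n^{-1/2}$ around $A_0$ contains a unit-root NVAR unless $n>\delta^{-2}$. Given the distances, Theorems 1 and 2 nevertheless separate the two systems with order $J\ell^2$ observations. Without the distances, a random $f$ hides the individual links and a random $\mathbf s$ hides the common trend.

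## 5 Discussion

With known bounded neighborhoods, verifying stationarity of a large system is almost as easy as it is for one series. With sparsity alone, it is as hard as estimating the coefficient matrix to within $1/(JK)$. This is an advantage of the NVAR model over sparse VAR models that estimation rates do not reveal.

### 5.1 Limitations

The results concern lag order one and Gaussian innovations with known variance bounds. The constants are far from practical, and we report no numerical experiments. The logarithmic factors and the dependence on $\tau$ are not claimed to be optimal. Neither is the exponent $130$, although Theorem 2 with $\tau=p$ shows that a polynomial lower bound on $p$ is needed in Theorem 4(i).

The level guarantee requires a true upper bound on the radius. A radius selected by BIC may omit weak links and is not covered. Finally, the lower bound uses network distances. We do not determine the rate when the sensors have unknown positions on a line or in the plane.

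# Appendices

## A Supplementary Material

Let $\mathcal F_t=\sigma\{\mathbf y(0),\dots,\mathbf y(t)\}$ and $\Gamma_r=\sum_{s<r}A^s(A^s)^T$. For $r\ge1$ we have $\Gamma_r\succeq I$. Given $\mathcal F_t$, the vector $\mathbf y(t+r)$ is Gaussian with mean $A^r\mathbf y(t)$ and covariance between $\Gamma_r$ and $\kappa\Gamma_r$. Write $X[S]$ for the principal submatrix of $X$ on $S$. Define the events
$$
\mathcal B=\{\max_t\|\mathbf y(t)\|\le\omega^3\},\qquad
\mathcal R=\{\max_{i,j}\|R^{(i,j)}\|_F\le\omega^{-24}\},
$$
$$
\mathcal E=\{G_i\succeq\Gamma_k[\mathcal N_i]/32\text{ for all }i\}\in\mathcal F_{Nk}.
$$
For Theorems 1 and 2 we may assume $k\ge1$. Then $\omega\ge n\ge C_2$, so $\omega$ is as large as we need. By Lemma 1,
$$
\Pr(\mathcal B\setminus\mathcal E)\le p(9\omega^3)^\tau e^{-N/50}\le1/\omega. \tag{1}
$$

Since $\sum_l\mathbf w_l\mathbf x_i(t_l)^T=I-R^{(i,j)}$, we have
$$
\hat A^{(j)}=A+Z_j-B_j .
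$$
Here row $i$ of $Z_j$ is $\sum_l\mathbf w_le_i(t_l+1)$ and row $i$ of $B_j$ is $R^{(i,j)}\boldsymbol\beta_i$, both placed on $\mathcal N_i$. Put $\Pi=(A+Z_k)\cdots(A+Z_1)$.

Given $\mathcal F_{Nk}$, let $\bar Z_1,\dots,\bar Z_k$ be independent matrices with independent rows. Row $i$ is $N(0,V_i)$ on $\mathcal N_i$ and zero elsewhere, where $V_i=\kappa G_i^{-1}/(2\lambda)$. For a Hermitian $X_0\succeq0$, define
$$
\bar\Pi_j=(A+\bar Z_j)\cdots(A+\bar Z_1),\qquad X_j=E(\bar\Pi_jX_0\bar\Pi_j^T\mid\mathcal F_{Nk}).
$$
Finally, put $\theta=16\kappa/C_1\le\alpha/16$.

### A.1 Proof of Theorem 1

Suppose first that $\|\Gamma_{k+1}\|>\omega^8$. Then some unit projection of $\mathbf y(k+1)$ has standard deviation above $\omega^4$ given $\mathcal F_0$. Hence $\Pr(\mathcal B)\le1/\omega\le\alpha$.

Now let $\|\Gamma_{k+1}\|\le\omega^8$. Choose $v\in\mathbb C^p$ with $Av=\mu v$, $|\mu|\ge1$ and $v^*\Gamma_k^{-1}v=1$. Put $u=\Gamma_k^{-1}v$. Then
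$$
u^*v=u^*\Gamma_ku=1,\qquad \|u\|\le1,\qquad \|v\|\le\omega^4,\qquad vv^*\preceq\Gamma_k .
$$
Take $X_0=vv^*$, so that $A^sX_0(A^s)^T\preceq|\mu|^{2k}\Gamma_k$ for $s<k$. The conditional mean of $\bar\Pi_k$ is $A^k$. On $\mathcal E$, Lemmas 3 and 4(ii) therefore give
$$
E\big(|u^*\Pi v-\mu^k|^2\mid\mathcal F_{Nk}\big)\le u^*\{X_k-A^kX_0(A^k)^T\}u\le2\theta|\mu|^{2k}.
$$
Outside conditional probability $8\theta$, we thus have $|u^*\Pi v|\ge1/2$ and hence $\|\Pi\|\ge\omega^{-4}/2$. By Lemma 4(iii), outside a further conditional probability $2/\omega$, either $\mathcal R$ fails or
$$
\|\hat\Pi\|_F\ge\omega^{-4}/2-2\omega^{-6}>\omega^{-5}.
$$
In both cases the test does not certify. With (1), the probability of certifying is at most $8\theta+3/\omega\le\alpha$. $\square$

### A.2 Proof of Theorem 2

For large $C$ we have $2^{k/J}\ge\omega^{23}$. Hence $J\le k\le\omega$ and $\|A^k\|\le K2^{-\lfloor k/J\rfloor}\le\omega^{-4}$. Put $q=2^{1/J}$. Splitting the powers modulo $J$ gives
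$$
\sum_{s\ge0}q^sA^s(A^s)^T=\sum_{s<J}q^sA^s\Big\{\sum_{r\ge0}2^rA^{rJ}(A^{rJ})^T\Big\}(A^s)^T\preceq4\Gamma_J\preceq4\Gamma_k. \tag{2}
$$
In particular, $\|\Gamma_\infty\|\le4JK^2\le4\omega^3$ and $\operatorname{var}\mathbf y(t)\preceq\kappa\Gamma_\infty\preceq4\kappa\Gamma_k$. We verify the three requirements of the algorithm in turn.

*The data are bounded.* Since $E\|\mathbf y(t)\|^2\le4\kappa\omega^4$, Markov's inequality and a union bound give
$$
\Pr(\mathcal B^c)\le8\kappa/\omega. \tag{3}
$$

*The remainders are small.* We first bound $G_i$ from above. For fixed $a\in\mathbb R^p$, the variables $\xi_l=a^T\mathbf y(lk)$ are centered and jointly Gaussian, with variance at most $4\kappa a^T\Gamma_ka$. For $r\ge1$,
$$
|\operatorname{cov}(\xi_{l+r},\xi_l)|\le4\kappa\omega^3\|A^k\|^r\|a\|^2\le4\kappa\omega^{-r}a^T\Gamma_ka .
$$
Their covariance matrix thus has norm at most $8\kappa a^T\Gamma_ka$. Since $\Pr(\chi_N^2>2N)\le e^{-N/8}$, we have $N^{-1}\sum_l\xi_l^2\le16\kappa a^T\Gamma_ka$ outside probability $e^{-N/8}$. Apply this on a $1/2$-net of the unit sphere of the norm defined by $\Gamma_k[\mathcal N_i]$. It follows that
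$$
\mathcal E'=\{G_i\preceq65\kappa\,\Gamma_k[\mathcal N_i]\text{ for all }i\}
$$
fails with probability at most $p5^\tau e^{-N/8}\le1/\omega$.

Fix $(i,j)$ and use the notation $\mathbf u_l,\tilde R_l$ of Lemma 2. For $0\le l\le N$, let $\mathbb 1_l$ be the indicator of
$$
\mathcal E\cap\mathcal E'\cap\{\max_{t\le t_l}\|\mathbf y(t)\|\le\omega^3\}.
$$
Both $\mathbb 1_{l-1}$ and $\tilde R_{l-1}$ are $\mathcal F_{t_{l-1}}$-measurable. Condition on $\mathcal F_{t_{l-1}}$ and suppose $\mathbb 1_{l-1}=1$. Then $\mathbf u_l$ is Gaussian, its mean has norm at most $1$, and its covariance lies between $I/(65\kappa)$ and $32\kappa I$.

By Markov's inequality, $\|\mathbf u_l\|^2>\lambda$ has conditional probability at most $33\kappa\tau/\lambda\le0.1$. For a unit vector $a$, the event $(a^T\mathbf u_l)^2\ge1/(260\kappa)$ has conditional probability at least $0.6$. Therefore
$$
E\Big(\frac{\mathbf u_l\mathbf u_l^T}{\lambda+\|\mathbf u_l\|^2}\,\Big|\,\mathcal F_{t_{l-1}}\Big)\succeq\frac{I}{1040\kappa\lambda}.
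$$
Lemma 2 and $\mathbb 1_l\le\mathbb 1_{l-1}$ now give
$$
E(\|\tilde R_N\|_F^2\mathbb 1_N)\le\tau e^{-N/(1040\kappa\lambda)}\le\omega^{-60}
$$
for large $C_2$. On $\mathcal B$ we have $\|R_N\|_F^2\le\|G_i\|\|\tilde R_N\|_F^2\le2\omega^6\|\tilde R_N\|_F^2$. Markov's inequality and a union bound over the $pk\le\omega^2$ pairs yield
$$
\Pr\{(\mathcal B\cap\mathcal E\cap\mathcal E')\setminus\mathcal R\}\le1/\omega .
$$

*The product is small.* Take $X_0=I$. We claim that $q^jX_j\preceq8\Gamma_k$ on $\mathcal E$ for all $j\le k$. This holds for $j=0$. If it holds below $j$, then Lemma 4(i) and (2) give
$$
q^jX_j\preceq4\Gamma_k+8\theta\sum_{s<j}q^{s+1}A^s(A^s)^T\preceq(4+64\theta)\Gamma_k\preceq8\Gamma_k .
$$
By Lemma 3, on $\mathcal E$,
$$
E(\|\Pi\|_F^2\mid\mathcal F_{Nk})\le\operatorname{tr}X_k\le8\omega^{-23}\operatorname{tr}\Gamma_k\le\omega^{-13}.
$$
So $\|\Pi\|_F\le\omega^{-6}$ outside conditional probability $1/\omega$. By Lemma 4(iii), outside a further conditional probability $2/\omega$, the event $\mathcal R$ implies $\|\hat\Pi\|_F\le3\omega^{-6}\le\omega^{-5}$.

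Including (1), the total failure probability is at most $(8\kappa+6)/\omega\le\alpha$. $\square$

### A.3 Proof of Theorem 3

Take $\Sigma_e=I$, and let $A(1,1)$ be the only nonzero entry of $A$. Compare $A(1,1)=1-1/J$ with $A(1,1)=1$, starting both models from the stationary law of the first. The first model belongs to $H_1(J,K)$ and has $Ey_1(t)^2\le J$. Its Kullback–Leibler divergence from the second is
$$
\sum_{t<n}\frac{Ey_1(t)^2}{2J^2}\le\frac n{2J}.
$$
Pinsker's inequality completes the proof. $\square$

### A.4 Proof of Proposition 1

The assumption $J\ge C\ell$ ensures that $m$ is large, $\epsilon<1$ and $J\ge4h+2$. Consider one basin, and let $\tilde A$ be its matrix without the factors $(K/3)^{1/h}$.

Walks that avoid the reservoir contribute to $\tilde A^t$ a matrix of norm at most $1$, which vanishes for $t>h$. The remaining walks contribute
$$
\sum_{u+v\le t}c_uc_v(1-\epsilon)^{t-u-v}\phi_u\psi_v^T .
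$$
Here $\phi_u$ ($0\le u\le h+1$) and $\psi_v$ ($0\le v\le h$) are the normalized indicators of the levels of the outgoing and incoming trees. The coefficients are $c_0=1$ and $c_u=(h+1)^{-1/2}$ for $u\ge1$. Each family of indicators is orthonormal, and $\sum_uc_u^2\le2$. Bounding the sum in Frobenius norm gives
$$
\|\tilde A^t\|\le3(1-\epsilon)^{(t-2h-1)_+}.
$$
The block of $A_0$ is conjugate to $\tilde A$ by a diagonal matrix of condition number $K/3$. Hence $\|A_0^t\|\le K(1-\epsilon)^{(t-2h-1)_+}$, and in particular $\|A_0^J\|\le Ke^{-\epsilon J/2}=1/2$.

The matrix $A_{\mathbf s,f}$ is conjugate to $A_{\mathbf 1,f}$ by a diagonal sign matrix. To construct a fixed vector of $A_{\mathbf 1,f}$, give every reservoir the value $1$ and propagate these values along the edges to all other nodes. Every inlet receives $\delta\gamma L^{-1/2}$. The equation at a reservoir then reads $1-\epsilon+g\gamma\delta=1$, which holds. $\square$

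### A.5 Proof of Theorem 4(i)

By the choice of constants in the theorem, $m$ is as large as we need and $n\le m^2$. Also, $n\delta^2(h+1)\le Cn\ell^5/m^2$ is as small as we need. Below, TV denotes total variation distance and KL denotes Kullback–Leibler divergence.

Step 3 is related to the detection of correlated databases (Elimelech and Huleihel, 2023), with the added feature of feedback between the two databases. Step 4 is the standard second-moment method with random signs.

**Step 1: three models.** All nodes other than the inlets have independent $N(0,1)$ innovations. Let $z_i(t)$ be the value of inlet $i$ and $r_b(t)$ the value of reservoir $b$. Solving the recursion along the trees gives, for an outlet $j$ and a basin $b$,
$$
y_j(t-1)=\eta_j(t)+\gamma L^{-1/2}r_{b(j)}(t-h-2),
$$
$$
r_b(t)=(1-\epsilon)r_b(t-1)+gL^{-1/2}\sum_{i:\,b(i)=b}z_i(t-h)+\nu_b(t).
$$
The $\nu_b(t)$ are independent centered Gaussians with variance at most $K^2$. Also,
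$$
\eta_j(t)=\sum_{l=0}^h2^{-l/2}e_{j_l}(t-1-l),
$$
where $j_l$ is the $l$-th ancestor of $j$. Let $\Xi(t)$ be the collection of innovations entering $\eta(t)$. These collections are disjoint, so the $\eta(t)$ are independent $N(0,\Omega)$ vectors. The matrix $\Omega$ has nonnegative entries, constant diagonal $v<2$, and row sums $h+1$. Thus $\|\Omega\|\le h+1$.

Put $\sigma^2=1+\delta^2v\le\min(\kappa,2)$. For $t\le0$, the $z_i(t)$ are independent $N(0,\sigma^2)$ and the system is stationary. For $t\ge1$ we consider three rules, with independent $N(0,1)$ variables $\xi_i(t)$:
$$
\begin{aligned}
P_0:&\quad z_i(t)=\sigma\xi_i(t),\\
Q_{\mathbf s}:&\quad z_i(t)=\delta\gamma L^{-1/2}s_{b(i)}M^{-1}\textstyle\sum_bs_br_b(t-h-2)+\sigma\xi_i(t),\\
P_{\mathbf s,f}:&\quad z_i(t)=\delta s_{b(i)}s_{b(f(i))}\,y_{f(i)}(t-1)+\xi_i(t).
\end{aligned}
$$
By Proposition 1, $P_0$ belongs to $H_1(J,K)$ and every $P_{\mathbf s,f}$ belongs to $H_0$. It suffices to show that $\mathrm{TV}(E_{\mathbf s,f}P_{\mathbf s,f},P_0)\le\alpha$ for independent, uniformly distributed $\mathbf s$ and $f$.

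We prove this for a larger set of observations. Let $\mathcal G_0$ be generated by all innovations up to time $n$, except $\Xi(1),\dots,\Xi(n)$ and the inlet innovations at times $1,\dots,n$. Obtain $\mathcal G_t$ from $\mathcal G_{t-1}$ by adding $\Xi(t)$ and then $z(t)$. The data are $\mathcal G_n$-measurable, and $r(t-h-2)$ is $\mathcal G_{t-1}$-measurable. In every model, $\Xi(t)$ is independent of $(\mathcal G_{t-1},f)$. The models differ only in the conditional law of $z(t)$.

**Step 2: growth of the reservoirs.** Under $P_{\mathbf 1,f}$ or $Q_{\mathbf 1}$, for $t\ge1$,
$$
r(t)=(1-\epsilon)r(t-1)+\epsilon\,\mathbb 1\{t>h\}\,T\,r(t-2h-2)+\zeta(t),
$$
where $T$ is a row-stochastic matrix. Each $\zeta_b(t)$ is centered with variance at most $2K^2$. For $P_{\mathbf 1,f}$, this bound uses the injectivity of $f$ and $\delta^2\|\Omega\|\le1$. For $t\le0$ we have $\operatorname{var}r_b(t)\le2K^2/\epsilon\le m^2$. The recursion is nonexpansive in the maximum norm, so
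$$
E\max_{-h-1\le t\le n}\|r(t)\|_\infty\le\sum_{t=-h-1}^0E\|r(t)\|_\infty+\sum_{t=1}^nE\|\zeta(t)\|_\infty\le CMm^3. \tag{4}
$$
Under $Q_{\mathbf s}$, the projection $u_{\mathbf s}(t)=M^{-1/2}\mathbf s^Tr(t)$ obeys the scalar version of this recursion, with $T=1$ and the same variance bounds. Hence
$$
E\max_{-h-1\le t\le n}|u_{\mathbf s}(t)|\le Cm^3. \tag{5}
$$

**Step 3: hiding the links.** We show that, for every $\mathbf s$,
$$
\mathrm{TV}(E_fP_{\mathbf s,f},Q_{\mathbf s})\le C\{m^{-1}+n\delta^2(h+1)\}^{1/2}. \tag{6}
$$
Changing signs basin by basin reduces this to $\mathbf s=\mathbf 1$.

In the rules for $z(t)$, truncate each $r_b(t-h-2)$ to $[-Mm^4,Mm^4]$. Drive the truncated and original processes with the same innovations. By (4), they differ with probability at most $C/m$. The truncated rules are
$$
z_i(t)=\mu_t+a_{f(i)}(t)+\delta\eta_{f(i)}(t)+\xi_i(t)\qquad\text{and}\qquad z_i(t)\sim q_t:=N(\mu_t,\sigma^2).
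$$
Here $\mu_t$ and $a_j(t)$ are $\mathcal G_{t-1}$-measurable. The number $a_j(t)$ depends on $j$ only through its basin, and these numbers sum to zero over the basins. Moreover,
$$
|a_j(t)|\le\bar a:=2Mm^4L^{-1/2},\qquad 1/L\le\bar a^2\le1/n .
$$

Let $\mathcal K$ be the KL divergence of the truncated mixture from the truncated $Q_{\mathbf 1}$. Expectations in this step are taken under that mixture. Expand $\mathcal K$ by the chain rule over times $t$ and inlets $i$. By convexity, the $(t,i)$ term can only increase if we also condition on $f_{-i}=(f(i'))_{i'\ne i}$.

Given $f_{-i}$, the outlet $f(i)$ is uniform on the set $S$ of $ML+1$ unused outlets. With $\varphi$ the standard normal density, its posterior just before $z_i(t)$ is revealed is
$$
w_j\propto\Lambda_j:=\prod_{1\le t'<t}\varphi\big(z_i(t')-\mu_{t'}-a_j(t')-\delta\eta_j(t')\big),\qquad j\in S .
$$
Indeed, no other factor of the joint density involves $f(i)$. The vector $\eta(t)$ is independent of these weights and of $a(t)$. By Lemma 5, the $(t,i)$ term is at most
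$$
E\Big(\sum_jw_ja_j(t)\Big)^2+\bar a^4+C\delta^2(h+1)\,E\sum_jw_j^2. \tag{7}
$$

*The posterior stays diffuse.* Condition on $f$. One time step multiplies $\Lambda_{f(i)}/\Lambda_j$ by $\exp(\Delta\xi_i+\Delta^2/2)$, where
$$
\Delta=a_{f(i)}-a_j+\delta(\eta_{f(i)}-\eta_j).
$$
Given the past, this factor has expectation $E_\eta e^{\Delta^2}\le e^{8\bar a^2}(1-16\delta^2)^{-1/2}$. Therefore $E(\Lambda_{f(i)}/\Lambda_j\mid f)\le C$.

Let $S'\subseteq S$ be nonempty and determined by $f_{-i}$, and let $w'$ be $w$ conditioned on $S'$. Write $E'$ for expectation given $f_{-i}$ and the event $f(i)\in S'$. The arithmetic–harmonic mean inequality gives
$$
E'\sum_j(w'_j)^2=E'w'_{f(i)}\le|S'|^{-2}\sum_{j\in S'}E'\frac{\Lambda_{f(i)}}{\Lambda_j}\le\frac C{|S'|}. \tag{8}
$$
In particular, $E\sum_jw_j^2\le C/(ML)$.

*The basin of $f(i)$ stays almost uniform.* Let $S_b$ be the part of $S$ in basin $b$. Put $\pi_b=|S_b|/|S|$ and $W_b=\sum_{j\in S_b}w_j$, and let $U$ be the uniform law on the basins. Since $|S_b|$ is hypergeometric,
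$$
E\|\pi-U\|_1^2\le M\sum_b\operatorname{var}\pi_b\le M/|S|\le1/L .
$$

With $b^*=b(f(i))$, we have $E\,\mathrm{KL}(W\|\pi)=E\log(W_{b^*}/\pi_{b^*})$. Let $p_b$ be the predictive density of $z_i(t')$ given that $b^*=b$, and let $\bar p$ be the mixture of the $p_b$ under the posterior at that time. By Bayes' rule, time $t'$ increases $E\,\mathrm{KL}(W\|\pi)$ by
$$
E\,\mathrm{KL}(p_{b^*}\|q_{t'})-E\,\mathrm{KL}(\bar p\|q_{t'}).
$$
Drop the second term, and apply Lemma 5 and (8) with $S'=S_b$. The increase is at most
$$
2\bar a^2+C\,E\sum_{b:\,S_b\ne\emptyset}\frac{\pi_b}{|S_b|}\le2\bar a^2+\frac CL\le C\bar a^2 .
$$
Thus $E\,\mathrm{KL}(W\|\pi)\le Cn\bar a^2$. Since the $a_j(t)$ sum to zero over the basins, Pinsker's inequality gives
$$
E\Big(\sum_jw_ja_j(t)\Big)^2\le\bar a^2E\|W-U\|_1^2\le Cn\bar a^4 .
$$

Summing (7) over the $nML$ pairs $(t,i)$, we obtain
$$
\mathcal K\le Cn^2ML\bar a^4+Cn\delta^2(h+1)\le Cm^{110}/L+Cn\delta^2(h+1).
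$$
Since $L\ge m^{111}$, Pinsker's inequality proves (6).

**Step 4: hiding the trend.** Return to the untruncated $Q_{\mathbf s}$, and truncate $u_{\mathbf s}(t-h-2)$ to $[-m^4,m^4]$ in its rule. By (5), this changes the law by at most $C/m$ in total variation.

Write $\tilde u_{\mathbf s}$ for the truncated value. The conditional mean $\boldsymbol\mu_{\mathbf s}(t)$ of $z(t)$ has entries $\delta\gamma\tilde u_{\mathbf s}s_{b(i)}/\sqrt{ML}$. Let $\mathcal L_{\mathbf s}$ be the likelihood ratio with respect to $P_0$. The product $\mathcal L_{\mathbf s}\mathcal L_{\mathbf s'}$ equals the likelihood ratio for the predictable mean $\boldsymbol\mu_{\mathbf s}+\boldsymbol\mu_{\mathbf s'}$, multiplied by
$$
\exp\Big\{\sigma^{-2}\sum_t\boldsymbol\mu_{\mathbf s}(t)^T\boldsymbol\mu_{\mathbf s'}(t)\Big\}\le\exp\Big(\frac{n\delta^2m^8|\mathbf s^T\mathbf s'|}M\Big)\le e^{|Y|/m},
$$
where $Y=\mathbf s^T\mathbf s'/\sqrt M$. For independent uniform signs, $Ee^{|Y|}\le2e^{1/2}$. By Jensen's inequality,
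$$
E_{P_0}(E_{\mathbf s}\mathcal L_{\mathbf s})^2\le(2e^{1/2})^{1/m}\le1+C/m .
$$
Hence $\mathrm{TV}(E_{\mathbf s}Q_{\mathbf s},P_0)\le Cm^{-1/2}$. Together with (6), this gives $\mathrm{TV}(E_{\mathbf s,f}P_{\mathbf s,f},P_0)\le\alpha$. $\square$

### A.6 Proof of Theorem 4(ii)

Take $\omega=\max(n,p)$, and put $H_S=\sum_{t<n}\mathbf y_S(t)\mathbf y_S(t)^T$. Say that a matrix $A'$ *fits* if it has at most $\tau$ nonzero entries in each row and column and, for all $i$ and all $|S|\le2\tau$,
$$
\Big\|(I+H_S)^{-1/2}\sum_{t<n}\mathbf y_S(t)\{\mathbf y(t+1)-A'\mathbf y(t)\}_i\Big\|^2\le C_3\tau\log\omega .
$$
Certify if $\mathcal B$ holds and no matrix with $\rho(A')\ge1$ fits.

Fix $(i,S)$ and take $A'=A$. By Theorem 1 of Abbasi-Yadkori et al. (2011), the left side exceeds $\kappa\{\log\det(I+H_S)+2x\}$ with probability at most $e^{-x}$. On $\mathcal B$ the determinant is at most $(1+\omega^7)^{2\tau}$. Take $x=(2\tau+2)\log\omega$ and $C_3$ large. A union bound shows that $\Pr(\mathcal B\text{ holds and }A\text{ does not fit})\le1/\omega$. This proves the level.

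Under $H_1(J,K)$, the bound (3) holds because $J,K\le\omega$. Apply Lemma 1 with $k=1$ and $N=n-1$. Outside probability $1/\omega$, the event $\mathcal B$ implies $H_S\succeq(n-1)I/32$ for all $|S|\le2\tau$.

Suppose that this holds and that both $A$ and $A'$ fit. Choosing $S$ as the union of the supports of their $i$-th rows shows that row $i$ of $A-A'$ has squared norm at most $C\tau\log\omega/n$. Each column of $A-A'$ has at most $2\tau$ nonzero entries, so
$$
\|A-A'\|^2\le C\tau^2\log\omega/n<(2JK)^{-2}.
$$
For $|z|\ge1$ we have $\|(zI-A)^{-1}\|\le\sum_s\|A^s\|\le2JK$. Hence $\rho(A')<1$, and the test certifies. The total failure probability is at most $(8\kappa+2)/\omega\le\alpha$. $\square$

## B Technical Lemmas

Lemma 1 is a version of the martingale small-ball argument of Simchowitz et al. (2018). Lemma 3 adapts the Lindeberg replacement with a completed conditional variance, as used by Bolthausen (1982).

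**Lemma 1.** *For any $A$, any index set $S$, and any positive integers with $Nk\le n$,*
$$
\Pr\Big(\mathcal B\ \text{ and }\ N^{-1}\sum_{l=1}^N\mathbf y_S(lk)\mathbf y_S(lk)^T\not\succeq\Gamma_k[S]/32\Big)\le(9\omega^3)^{|S|}e^{-N/50}.
$$

*Proof.* Let $\tilde{\mathbf x}_l=\Gamma_k[S]^{-1/2}\mathbf y_S(lk)$. For a unit vector $a$, the variable $a^T\tilde{\mathbf x}_l$ is Gaussian with variance at least $1$ given $\mathcal F_{(l-1)k}$. So $|a^T\tilde{\mathbf x}_l|\ge1/2$ with conditional probability at least $1-(2\pi)^{-1/2}>0.6$. By the Azuma–Hoeffding inequality, this occurs for at least $N/2$ indices, outside probability $e^{-N/50}$.

Take a union bound over a $1/(4\omega^3)$-net of the sphere with at most $(9\omega^3)^{|S|}$ points. On $\mathcal B$ we have $\|\tilde{\mathbf x}_l\|\le\omega^3$. Every unit vector $a$ then satisfies $|a^T\tilde{\mathbf x}_l|\ge1/4$ for at least $N/2$ indices, which gives the bound $1/32$. $\square$

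**Lemma 2.** *Fix $(i,j)$. Let $\mathbf u_l=G_i^{-1/2}\mathbf x_i(t_l)$ and $\tilde R_l=G_i^{1/2}R_lG_i^{-1/2}$. For every data set,*
$$
\kappa\sum_l\mathbf w_l\mathbf w_l^T\preceq V_i,\qquad \|\tilde R_l\|_F^2\le\|\tilde R_{l-1}\|_F^2-\frac{\|\tilde R_{l-1}\mathbf u_l\|^2}{\lambda+\|\mathbf u_l\|^2}.
$$

*Proof.* Put $\tilde{\mathbf w}_l=G_i^{1/2}\mathbf w_l=\tilde R_{l-1}\mathbf u_l/(\lambda+\|\mathbf u_l\|^2)$. Then $\tilde R_l=\tilde R_{l-1}-\tilde{\mathbf w}_l\mathbf u_l^T$, and so
$$
\tilde R_l\tilde R_l^T=\tilde R_{l-1}\tilde R_{l-1}^T-(2\lambda+\|\mathbf u_l\|^2)\tilde{\mathbf w}_l\tilde{\mathbf w}_l^T .
$$
Summing over $l$ gives $2\lambda\sum_l\tilde{\mathbf w}_l\tilde{\mathbf w}_l^T\preceq I$, which is the first claim. Taking traces gives the second. $\square$

**Lemma 3.** *Let $F$ be a function of $k$ matrices, with values in a complex Euclidean space, that is affine in each argument separately. Then*
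$$
E\{\|F(Z_1,\dots,Z_k)\|^2\mid\mathcal F_{Nk}\}\le E\{\|F(\bar Z_1,\dots,\bar Z_k)\|^2\mid\mathcal F_{Nk}\}.
$$

*Proof.* For a family $U=(U_{ij})$ of covariance matrices, let $Z_1^U,\dots,Z_k^U$ be independent with independent rows, where row $i$ of $Z_j^U$ is $N(0,U_{ij})$ on $\mathcal N_i$. Define
$$
\Phi(z,U)=E\|F(z_1+Z_1^U,\dots,z_k+Z_k^U)\|^2 .
$$
Since $F$ is separately affine, Jensen's inequality gives $\Phi(z,U)\ge\|F(z)\|^2$.

Let $Z_j(t)$ be the part of $Z_j$ with $t_l<t$, and let $U_{ij}(t)=V_i-\kappa\sum_{l:\,t_l<t}\mathbf w_l\mathbf w_l^T$. By Lemma 2, $U_{ij}(t)\succeq0$. Put $\Phi_t=\Phi(Z(t),U(t))$ for $Nk\le t\le n$. Then $\Phi_{Nk}$ is the right side of the lemma, and $\Phi_n\ge\|F(Z_1,\dots,Z_k)\|^2$. It remains to show that $\Phi_t$ is a supermartingale.

Different values of $j$ use different residues modulo $k$, so at most one argument changes between times $t$ and $t+1$. Its $i$-th row increases by $e_i(t+1)$ times an $\mathcal F_t$-measurable weight. Also, $U(t+1)$ is $\mathcal F_t$-measurable. Hence $\Phi_{t+1}=\psi(\mathbf e(t+1))$ for an $\mathcal F_t$-measurable convex quadratic function $\psi$.

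Covariances of independent Gaussians add, so $\Phi_t$ is the average of $\psi$ under $N(0,\kappa I)$. Since $\Sigma_e\preceq\kappa I$, we conclude that $E(\Phi_{t+1}\mid\mathcal F_t)\le\Phi_t$. $\square$

**Lemma 4.** *The following hold on $\mathcal E$, for $j\le k$.*

*(i) If $X_s\preceq b_s\Gamma_k$ for all $s<j$, then*
$$X_j\preceq A^jX_0(A^j)^T+\theta\sum_{s<j}b_{j-1-s}A^s(A^s)^T .$$

*(ii) If $A^sX_0(A^s)^T\preceq b\Gamma_k$ for all $s<k$, then $X_j\preceq A^jX_0(A^j)^T+2\theta b\Gamma_k$.*

*(iii) If $\|\Gamma_{k+1}\|\le\omega^8$, then $\Pr(\mathcal R\text{ and }\|\hat\Pi-\Pi\|_F>2\omega^{-6}\mid\mathcal F_{Nk})\le2/\omega$.*

*Proof.* Independence of the rows gives
$$
X_{s+1}=AX_sA^T+\operatorname{diag}\{\operatorname{tr}(V_iX_s[\mathcal N_i])\}_{i\le p}.
$$
On $\mathcal E$ we have $V_i\preceq(16\kappa/\lambda)\Gamma_k[\mathcal N_i]^{-1}$. If $X_s\preceq b_s\Gamma_k$, the diagonal term is therefore at most $\theta b_sI$. Iterating proves (i).

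Part (ii) follows from (i) by induction, because its conclusion at $s<k$ implies $X_s\preceq2b\Gamma_k$.

For (iii), apply (ii) with $X_0=I$ and $b=1$, and then Lemma 3. Any product of fewer than $k$ consecutive factors $A+Z_j$ has conditional mean squared Frobenius norm at most $2\operatorname{tr}\Gamma_k\le2\omega^9$. There are at most $\omega^2$ such products. So all of them have norm at most $\omega^6$, outside conditional probability $2/\omega$.

On $\mathcal R$ we have $\|B_j\|_F\le\omega^{-24}\|A\|_F\le\omega^{-19}$. Expand $\hat\Pi$ according to the number $r$ of factors $B_j$. A term with $r\ge1$ such factors contains $r+1$ possibly empty products of the above kind. Therefore
$$
\|\hat\Pi-\Pi\|_F\le\sum_{r\ge1}k^r\omega^{-19r}\omega^{6(r+1)}\le2\omega^{-6}.\qquad\square
$$

**Lemma 5.** *Let $\eta\sim N(0,\Omega)$, where $\Omega$ has nonnegative entries and constant diagonal $v\le2$. Let $0<\delta\le1/2$, $\sigma^2=1+\delta^2v$ and $|a_j|\le\bar a\le1$. For every probability vector $w$,*
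$$
E_\eta\,\mathrm{KL}\Big(\sum_jw_jN(a_j+\delta\eta_j,1)\,\Big\|\,N(0,\sigma^2)\Big)\le\Big(\sum_jw_ja_j\Big)^2+\bar a^4+C\delta^2\|\Omega\|\sum_jw_j^2 .
$$

*Proof.* We bound KL by the $\chi^2$ divergence. The quantity
$$
E_\eta\,\varphi(z-a_j-\delta\eta_j)\,\varphi(z-a_{j'}-\delta\eta_{j'})
$$
is the density at $(z,z)$ of a bivariate normal law. That law has means $a_j,a_{j'}$, variances $\sigma^2$, and correlation $\varrho=\delta^2\Omega_{jj'}/\sigma^2\in[0,1/2]$. Divide by the $N(0,\sigma^2)$ density and integrate over $z$. Completing the square gives
$$
\frac1{1-\varrho}\exp\Big\{\frac{a_ja_{j'}}{\sigma^2(1-\varrho)}\Big\}\le1+\frac{a_ja_{j'}}{\sigma^2}+\bar a^4+C\varrho .
$$
Multiply by $w_jw_{j'}$, sum over $j$ and $j'$, and subtract $1$. The claim follows from $\sigma\ge1$ and $w^T\Omega w\le\|\Omega\|\sum_jw_j^2$. $\square$
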